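\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tr}{^{\mathrm{T}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Noise Floor of Model-free False Data Injection Attacks: A Sharp Small-Noise Constant and a Phase Transition for Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model-free false data injection attack steers an unknown plant using only its measured output. For noisy plants, Luo, Fang, He, Zhao, and Paccagnan score such an attack by the expected cost of the equilibrium reached when one noise sample is frozen. Their bound on the optimality gap contains a term that does not decay with the horizon $T$. We show that no attack can remove such a term, because the measurements do not determine this cost. Consider $\lambda$-contracting plants of arbitrary order with an $L$-Lipschitz sensor, additive i.i.d.\ process noise of total variance at most $s^2$, $p$ attacked coordinates, a constant target, and a convex cost. As $T\to\infty$ and then $s\to0$, the minimax gap is asymptotic to
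\[
\frac{2p}{p+1}\cdot\frac{\sqrt2\,L\lambda s}{(1-\lambda)\sqrt{1+\lambda}} .
\]
For linear plants whose unknown noise law has tails of order $\exp(-x^\alpha)$, we find the minimax rate for every $\alpha$. It is $\Theta(1)$ for $\alpha<1$, $\Theta(1/\log\log T)$ for $\alpha=1$, and $\Theta((\log T)^{-(1-1/\alpha)})$ for $\alpha>1$. The lower bounds for linear plants hold even when the adversary knows the system matrices.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{alse} data injection (FDI) is a basic threat to networked control systems \cite{liu}. To assess it, one needs to know how much an adversary loses by not having a model of the plant. Luo \emph{et al.} \cite{luo} approach this question constructively. They run a zeroth-order method in closed loop with an unknown nonlinear plant, and measure its distance from the best constant injection by a time-averaged optimality gap.

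\subsection{Motivation}
For plants with internal noise, the bound stated in \cite[Theorem 2]{luo} has the nonzero limit
\begin{equation}\label{claimed}
\mathcal{O}\Big(\frac{\mu\sigma^2}{(1-\rho)p^4}\Big).
\end{equation}
Here $\mu<1$ is the convergence rate of the noisy plant, $\sigma^2$ bounds the variance of the cost, $p$ is the dimension of the attack signal, and $\rho\to\mu$ as the step size vanishes. For static convex problems, independent centered noise can be averaged away. One would therefore expect a better algorithm to remove \eqref{claimed}.

The form of the objective prevents this. The cost in \cite{luo} is evaluated at the equilibrium produced by a noise sample that is \emph{held constant}, while the running plant receives a \emph{fresh} sample at every step. The adversary must infer the first response from the second. We determine how well this can be done.

\subsection{Contributions}
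We consider contracting plants with additive i.i.d.\ process noise and a constant target. The lower bounds cover all adaptive randomized attacks. Table \ref{tab} lists the results, where
\begin{equation}\label{Delta}
\Delta=\frac{\sqrt2\,L\lambda s}{(1-\lambda)\sqrt{1+\lambda}} .
\end{equation}

\begin{table}[h]
\caption{Minimax optimality gap as $T\to\infty$ (small noise in the first two rows)}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Plants & Noise & Gap & Result\\
\midrule
Nonlinear, convex cost & Finite variance & $\frac{2p}{p+1}\Delta+\mathcal O(\Delta^{3/2})$ & Theorem \ref{t1}\\
Two fixed nonlinear plants & Known Gaussian law & At least $L\lambda s/10$ & Theorem \ref{t2}\\
Linear & Tail exponent $\alpha<1$ & $\Theta(1)$ & Theorem \ref{t3}\\
Linear & Tail exponent $\alpha=1$ & $\Theta(1/\log\log T)$ & Theorem \ref{t3}\\
Linear & Tail exponent $1<\alpha\le\infty$ & $\Theta((\log T)^{-(1-1/\alpha)})$ & Theorem \ref{t3}\\
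Linear & Gaussian & $\mathcal O(T^{-c})$ & Remark \ref{rg}\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item For convex costs and plants of arbitrary order, we find the noise floor with its exact small-noise constant. In the parameters of \cite{luo}, it has order $\sigma\sqrt{\mu}$ and increases with $p$.
\item We give two fixed plants, driven by the same Gaussian noise, that no attack can distinguish. They show that \eqref{claimed} cannot hold with a constant independent of $p$, or of $\sigma$.
\item For linear plants, we prove that the floor vanishes exactly when the tail exponent is at least one, with matching upper and lower rates in $T$. The rate-optimal attack estimates discounted sums of the output. Its analysis uses analytic continuation in the discount factor.
\end{itemize}

\subsection{Paper organization}
Section \ref{s2} discusses earlier work, and Section \ref{s3} states the problem. Section \ref{s4} treats nonlinear plants, and Section \ref{s5} treats linear plants. Section \ref{s6} gives consequences and limitations, and Section \ref{s7} concludes. The proofs are in the Appendix.

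\section{Related works}\label{s2}
Earlier work falls into two groups, concerning optimization and statistical identification.

The attack of \cite{luo} builds on the residual-feedback estimator of Zhang \emph{et al.} \cite{zhang} and on the feedback optimization scheme of He \emph{et al.} \cite{he}. Mehrnoosh and Bianchin \cite{mehr} give a two-point scheme. In \cite{he,mehr} the disturbance is constant, so waiting reveals the steady-state cost. Bianchin \emph{et al.} \cite{bianchin} use a frozen-noise objective for stochastic linear plants and obtain convergence up to an asymptotic error. All these results are upper bounds for particular controllers. Lower bounds for static convex problems with independent noise decay polynomially \cite{jamieson,shamir}. Floors are known when the oracle makes persistent adversarial errors \cite{risteski,loginov}. In our setting the sensor is exact and the noise is centered and i.i.d., so the persistent error and its size must be derived from the dynamics. We know of no earlier minimax bound for this problem.

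For a linear plant, the frozen response to the noise is the permanent shock in the Beveridge--Nelson decomposition \cite{bn} of the cumulated output. Recovering its law resembles deconvolution with an unknown error law. The closest results are those of Meister \cite{meister} and Gassiat \emph{et al.} \cite{gassiat}. They extend a transform analytically from a neighborhood of the origin and obtain powers of $\log\log T/\log T$ in their models. We borrow this use of analyticity, as well as the cross-multiplication of transforms in \cite{gassiat}. Here the unwanted factor involves the whole past of an unknown system. Continuation in the discount factor removes it on a growing range of frequencies, which avoids a $\log\log T$ loss when $\alpha>1$.

Three other ingredients are classical. The band-limited densities are Ingham's products \cite{ingham}. Modulating such a density leaves its characteristic function unchanged near the origin, as in \cite[Ch.~XV]{feller}. The factor $p/(p+1)$ comes from a Helly-type argument and is analogous to Bohnenblust's bound on the Jung constant \cite{bohn}.

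\section{Problem formulation}\label{s3}
\subsection{System dynamic model \& adversary model}
With the nominal controller absorbed into $f$, the attacked plant is
\begin{equation}\label{plant}
x_{k+1}=f(x_k)+\Gamma\theta_k+d_k,\qquad y_k=g(x_k).
\end{equation}
Here $x_k\in\R^n$, $\theta_k\in\R^p$, $y_k\in\R^q$, and $\Gamma$ consists of $p$ distinct columns of $I_n$. The order $n\ge p$ is arbitrary. Norms are Euclidean or the induced operator norms. We fix $p,q$, numbers $L,s,R>0$ and $0<\lambda<1$, and a positive definite matrix $Q$.

\begin{assumption}\label{a1}
The map $f$ is $\lambda$-Lipschitz and $g$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
The $d_k$, $k\in\mathbb Z$, are i.i.d.\ with $\E d_k=0$ and $\E\|d_k\|^2\le s^2$. For $k\le0$ we have $\theta_k=0$, and the plant is in its stationary regime.
\end{assumption}
\begin{assumption}\label{a3}
For $k\ge1$, the signal $\theta_k$ lies in $\cU=\{\theta:\theta\tr\theta\le R\}$. It is a measurable function of $y_1,\dots,y_k$ and an independent random seed. The adversary knows the fixed parameters, the horizon $T$, the target $\bar y\in\R^q$, and the class of plants under consideration.
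\end{assumption}

For constant $\theta$ and $d$, let $x_{ss}(\theta,d)$ be the unique solution of $x=f(x)+\Gamma\theta+d$. It is $(1-\lambda)^{-1}$-Lipschitz in each argument. For constant $\theta$ and i.i.d.\ noise, iterating \eqref{plant} from the remote past converges in $L^2$ to a stationary trajectory. We write $X_\theta$ for its state at a fixed time.

\subsection{Problem formulation}
Problem $\mathcal P_2$ of \cite{luo} is to minimize over $\cU$ the \emph{frozen cost}
\[
F(\theta)=\E_d\|g(x_{ss}(\theta,d))-\bar y\|+\theta\tr Q\theta .
\]
An instance $P$ consists of a plant, a noise law, and a target. The optimality gap of an attack on $P$, and the minimax gap of a class $\mathcal C$ of instances, are
\[
\Gap_T(P)=\frac1T\sum_{k=1}^T\E F(\theta_k)-\min_{\cU}F,\qquad
\Gap_T^*(\mathcal C)=\inf_{\text{attacks}}\ \sup_{P\in\mathcal C}\Gap_T(P).
\]

\begin{remark}\label{dict}
With the Lyapunov function $\|x-x_{ss}\|^2$, the convergence rate of \cite{luo} is $\mu=2\lambda^2$. Their condition $\mu<1$ thus reads $\lambda<1/\sqrt2$. Their variance assumption holds with $\sigma=Ls/(1-\lambda)$. In these terms, $\Delta=\sigma\sqrt{\mu/(1+\lambda)}$.
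\end{remark}

Below, $c$ and $K$ denote positive constants that may change from line to line. They depend only on the fixed parameters and, in Section \ref{s5}, on $\alpha$. They never depend on $n$, $\bar y$, or $T$. Our examples have a scalar output, which is padded with zeros if $q>1$.

\section{The noise floor of model-free attacks}\label{s4}
We first compare $F$ with a cost that can be measured. We then turn this comparison into an attack and show that its leading constant is optimal.

\subsection{Preliminaries}
Define the \emph{stationary cost}
\[
J(\theta)=\E\|g(X_\theta)-\bar y\|+\theta\tr Q\theta .
\]
Both $F$ and $J$ are $M$-Lipschitz on $\cU$, where $M=L/(1-\lambda)+2\sqrt R\|Q\|$. In particular, $F(\theta)-\min_\cU F\le2\sqrt RM$ on $\cU$.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, $|F(\theta)-J(\theta)|\le\Delta$ for all $\theta$.
\end{lemma}

\begin{lemma}\label{l2}
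Let $\hat J:\cU\to\R$ and $a\ge0$. There is a point $\hat\theta\in\cU$ such that every continuous convex $H:\cU\to\R$ with $\sup_\cU|H-\hat J|\le a$ satisfies
\[
H(\hat\theta)-\min_\cU H\le\frac{2p}{p+1}\,a .
\]
\end{lemma}

\begin{lemma}\label{l3}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\psi:\R^n\to\R$ be $L$-Lipschitz. Suppose that a fixed $\theta\in\cU$ is applied for $N$ steps from a fixed time. Then the average of $\psi$ over the $N$ resulting states estimates $\E\psi(X_\theta)$ with mean square error at most $K/N$.
\end{lemma}

The three lemmas are proved in Appendix \ref{pA}.

\subsection{Attack strategy design}\label{alg1}
Set $\epsilon=T^{-1/(2p+4)}$. The following steps are run until time $T$.

\noindent\textbf{Step 1: Probe.} Take an $\epsilon$-net of $\cU$ with at most $K\epsilon^{-p}$ points. Hold each point $\theta$ for $N=\lceil\epsilon^{-p-3}\rceil$ steps, and average the values $\|y_{k+1}-\bar y\|+\theta\tr Q\theta$.

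\noindent\textbf{Step 2: Estimate the stationary cost.} Round the averages to multiples of $\epsilon$. Let $\hat J(\theta)$ be the rounded value at the net point nearest to $\theta$.

\noindent\textbf{Step 3: Commit.} Apply the point $\hat\theta$ of Lemma \ref{l2}, with $a=\Delta+(M+2)\epsilon$, at all remaining steps. This choice is measurable because there are only countably many possible $\hat J$.

\subsection{Performance analysis}
Let $\mathcal C$ be the class of instances that satisfy Assumptions \ref{a1} and \ref{a2} and have $F$ convex on $\cU$. Convexity is also used in the analysis of \cite{luo}.

\begin{theorem}\label{t1}
If $4\Delta^{3/2}\le R$, then for every $T\ge1$,
\[
\frac{2p}{p+1}\Delta-\Big(\frac2{L^2}+4\|Q\|\Big)\Delta^{3/2}
\ \le\ \Gap_T^*(\mathcal C)\ \le\ \frac{2p}{p+1}\Delta+KT^{-1/(2p+4)} .
\]
The upper bound needs no condition on $\Delta$. The lower bound holds even if $f$ is linear and known and the noise has a known bounded law.
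\end{theorem}
\begin{proof}
See Appendix \ref{pB}.
\end{proof}

The order of the plants in this lower bound grows with $T$. For $\lambda<1/\sqrt2$, two fixed plants already give the same floor up to an absolute constant. Their state is $(u,z^1,z^2)\in\R^{p+2}$, and they differ in one sign:
\begin{equation}\label{pair}
P_\pm:\quad u_{k+1}=\theta_k,\quad z^1_{k+1}=\pm\lambda z^2_k+\lambda b_k,\quad z^2_{k+1}=b_k,\quad y_k=\frac L{\sqrt2}\big(u^1_k+|z^1_k|\big).
\end{equation}
Superscripts denote coordinates, $\bar y=0$, and the $b_k$ are i.i.d.\ $\mathcal N(0,s^2/2)$.

\begin{theorem}\label{t2}
The instances \eqref{pair} belong to $\mathcal C$. If
\begin{equation}\label{small}
\lambda s\le\min\{\sqrt R,\ L/(5\|Q\|)\},
\end{equation}
then every attack has $\Gap_T(P_+)+\Gap_T(P_-)\ge L\lambda s/5$ for every $T$. This remains true if $\theta_k$ may leave $\cU$.
\end{theorem}
\begin{proof}
See Appendix \ref{pC}.
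\end{proof}

\section{Noise tail effects on linear plants}\label{s5}
The examples above use a nonlinear sensor. For linear plants, the answer is governed by the tails of the noise.

\subsection{Problem reformulation}
For $0<\alpha\le\infty$, let $\mathcal L_\alpha$ be the class of instances that satisfy Assumptions \ref{a1}, \ref{a2}, and the following.
\begin{assumption}\label{a4}
We have $f(x)=Ax$ and $g(x)=Cx$. Moreover, $\E\exp((\|d\|/s)^\alpha)\le2$ if $\alpha<\infty$, and $\|d\|\le s$ almost surely if $\alpha=\infty$.
\end{assumption}
The cost is then
\[
F(\theta)=\E\|G\theta+S-\bar y\|+\theta\tr Q\theta,\qquad G=C(I-A)^{-1}\Gamma,\quad S=C(I-A)^{-1}d,
\]
so $\mathcal L_\alpha\subset\mathcal C$. Step responses reveal $G$. The difficulty is to learn the law of $S$.

\subsection{Attack strategy design with light tails}\label{alg2}
Let $\alpha\ge1$. For $\alpha>1$, put $\beta=\alpha/(\alpha-1)$, with $\beta=1$ if $\alpha=\infty$, and set $r=(c_1\log T)^{1/\beta}$ for a small constant $c_1$. For $\alpha=1$, set $r=(1-\lambda)^2/(48Ls)$. For the stationary output of the unattacked plant, define
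\[
\Psi(\tau,z)=\E\exp\Big\langle\tau,\sum_{k\ge0}z^ky_k\Big\rangle,\qquad \tau\in\R^q,\quad\|\tau\|\le r,\quad 0\le z\le\tfrac12 .
\]
Let $\|\cdot\|_\infty$ be the supremum norm on this compact domain. By separability, we can fix a sequence of instances whose transforms are dense among the transforms of $\mathcal L_\alpha$. Put $N=\lceil\sqrt T\rceil$ and $\delta=N^{-1/(2q+6)}$.

\noindent\textbf{Step 1: Listen and fit.} Apply $\theta=0$ for $2N$ steps and compute
\[
\hat\Psi(\tau,z)=\frac1N\sum_{j=1}^N\exp\Big\langle\tau,\sum_{k=0}^Nz^ky_{j+k}\Big\rangle .
\]
Take the first instance of the sequence whose transform is within $2\delta$ of $\hat\Psi$. Let $S'$ be its frozen response, with $S'=0$ if there is no such instance.

\noindent\textbf{Step 2: Estimate the gain.} For $i=1,\dots,p$, hold $\theta=\sqrt R\,e_i$ for $N$ steps. The mean output divided by $\sqrt R$ is the $i$th column of $\hat G$.

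\noindent\textbf{Step 3: Commit.} At all remaining steps, apply the unique minimizer over $\cU$ of
\[
\hat F(\theta)=\E_{S'}\|\hat G\theta+S'-\bar y\|+\theta\tr Q\theta .
\]

\subsection{Optimality with general tails}
We write $B$ for any quantity of the form $K\exp(Kr^\beta)$ if $\alpha>1$, and for a constant $K$ if $\alpha=1$. In the next two lemmas, $\alpha\ge1$ and the constants do not depend on $c_1$.

\begin{lemma}\label{l4}
For every instance in $\mathcal L_\alpha$, we have $\E\|\hat\Psi-\Psi\|_\infty\le BN^{-1/(q+3)}$.
\end{lemma}

\begin{lemma}\label{l5}
Suppose that two instances in $\mathcal L_\alpha$, possibly of different orders, satisfy $\|\Psi-\Psi'\|_\infty\le\epsilon\le1$. Then their frozen responses satisfy
\[
\big|\E e^{t\langle v,S\rangle}-\E e^{t\langle v,S'\rangle}\big|\le B\epsilon^{c}
\]
for all unit vectors $v\in\R^q$ and all complex $t$ with $|t|\le r$.
\end{lemma}

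The proofs are in Appendix \ref{pD}. Lemma \ref{l5} is the main step. It shows that discount factors $z\le1/2$, for which estimation is easy, control the frozen response, which corresponds to $z=1$.

\begin{theorem}\label{t3}
As $T\to\infty$ with all other parameters fixed,
\[
\Gap_T^*(\mathcal L_\alpha)=
\begin{cases}
\Theta(1),&0<\alpha<1,\\
\Theta(1/\log\log T),&\alpha=1,\\
\Theta\big((\log T)^{-(1-1/\alpha)}\big),&1<\alpha\le\infty .
\end{cases}
\]
The lower bounds hold for a single known triple $(A,C,\Gamma)$ of order $\max\{p,2\}$. For $\alpha<1$, two fixed noise laws suffice. Under \eqref{small}, their gaps sum to at least $c_\alpha L\lambda s$ for every $T$, where $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}
\begin{proof}
See Appendices \ref{pE} and \ref{pF}.
\end{proof}

The three rates are cases of one expression, the reciprocal of $\sum_{1\le j\le\log T}j^{-1/\alpha}$. The floor is positive exactly when the series converges. Even for bounded noise, reaching a small gap $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ steps.

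\begin{remark}\label{rg}
If the plant is linear and the noise is known to be Gaussian, the gap can be made $\mathcal O(T^{-c})$. Such noise satisfies Assumption \ref{a4} with $\alpha=1$ and $2s$ in place of $s$. Run the attack with the fit restricted to Gaussian instances. With probability $1-\mathcal O(T^{-c})$, Lemma \ref{l5} at $t=r$ shows that the variances of $\langle v,S\rangle$ and $\langle v,S'\rangle$ differ by $\mathcal O(T^{-c})$, uniformly in $v$. The two Gaussian vectors can then be coupled within a polynomially small distance.
\end{remark}

\section{Discussion}\label{s6}
\emph{The bound of \cite{luo}.} Let $\lambda<1/\sqrt2$ and assume \eqref{small}. By Remark \ref{dict} and Theorem \ref{t2}, every attack has a gap of at least $\sigma\sqrt\mu/50$ on one of the plants \eqref{pair}, for infinitely many $T$. This includes the attack of \cite{luo}, whose probing signal may leave $\cU$. Hence \eqref{claimed} cannot hold with a constant independent of $p$, or with one independent of $\sigma$. This is consistent with the appendix of \cite{luo}, where the estimate has further $T$-independent terms that are absent from the theorem's statement.

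\emph{Smooth costs.} The obstruction does not depend on the nonsmooth tracking error. Take the two instances of Appendix \ref{pF} with $\alpha<1$ and $p=n=2$. The plant is controllable and observable. In the notation of that appendix, use the smooth loss $\|\theta\|^2+\cos(\Omega y/(L\lambda\nu))$. By \eqref{cf}, its frozen expectations are
\[
\|\theta\|^2\mp\tfrac12\sin\big(\Omega G\theta/(L\lambda\nu)\big).
\]
Both have negative minima and their sum is nonnegative, so they have no common minimizer. Thus the exact convergence sought in \cite[Problem 1]{bianchin} cannot be achieved from input--output data for all noise laws, even those with all moments finite.

\emph{Scope.} The floor comes from the frozen objective. If $J$ is the goal, minimizing the estimate $\hat J$ of Section \ref{alg1} gives a vanishing gap. Our lower bounds carry over to larger classes that also allow measurement noise or moving targets. Our upper bounds are proved only for \eqref{plant} with a constant target, and they count plant steps rather than computation. We do not determine the best constant for plants of a fixed order.

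\section{Conclusion}\label{s7}
For contracting plants with additive i.i.d.\ process noise, input--output data do not in general determine the frozen cost of an FDI attack. For convex costs and arbitrary order, the resulting minimax floor is $\frac{2p}{p+1}\Delta$ to first order in the noise. Linear plants avoid a floor exactly when the tail exponent is at least one, and the optimal rate is then logarithmic or doubly logarithmic.

\section{APPENDIX}
\subsection{Proofs of Lemmas \ref{l1}, \ref{l2}, and \ref{l3}}\label{pA}
\emph{Lemma \ref{l1}.} Put $\tilde f=f+\Gamma\theta$. Let $X\sim X_\theta$, and let $d,d'$ be noise samples, all three independent. Set $Z=x_{ss}(\theta,d)$, so that $Z=\tilde f(Z)+d$. Let $V=\E\|X-Z\|^2$. The vector $\tilde f(X)+d'$ has the law of $X$ and is independent of $d$. Since the noise is centered,
\begin{align*}
V&=\E\|\tilde f(X)+d'-\tilde f(Z)-d\|^2\\
&=\E\|\tilde f(X)-\tilde f(Z)\|^2+2\E\|d\|^2+2\E\langle\tilde f(Z),d\rangle .
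\end{align*}
Moreover,
\[
\E\langle\tilde f(Z),d\rangle=\E\langle\tilde f(Z)-\tilde f(x_{ss}(\theta,0)),d\rangle\le\frac{\lambda s^2}{1-\lambda}.
\]
Thus $(1-\lambda^2)V\le2s^2/(1-\lambda)$. The vector $\tilde f(X)+d$ also has the law of $X$, and its distance from $Z$ is at most $\lambda\|X-Z\|$. Therefore $|F(\theta)-J(\theta)|\le L\lambda\sqrt V\le\Delta$.

\emph{Lemma \ref{l2}.} For each admissible $H$, the points of $\cU$ that satisfy the conclusion form a compact convex set. By Helly's theorem, it suffices to find a common point for any $p+1$ admissible functions $H_0,\dots,H_p$. Let $\vartheta_i$ minimize $H_i$, with value $h_i$, and put $W_{ij}=H_i(\vartheta_j)-h_i$. Then $W_{ii}=0$ and $W_{ij}\le h_j-h_i+2a$. For every probability vector $w$,
\[
w\tr Ww\le2a\Big(1-\sum_iw_i^2\Big)\le\frac{2p}{p+1}a .
\]
By the minimax theorem for matrix games, some probability vector $w'$ has $(Ww')_i\le\frac{2p}{p+1}a$ for all $i$. By convexity, $\sum_jw'_j\vartheta_j$ is a common point.

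\emph{Lemma \ref{l3}.} Let $(X_k)$ be the stationary trajectory for the input $\theta$, driven by the same noise as $(x_k)$. We always have $\|x_k-X_k\|\le2\sqrt R/(1-\lambda)$, and this distance contracts by $\lambda$ at each step while $\theta$ is held. Replacing $x_k$ by $X_k$ therefore changes the average by at most $K/N$.

The quantity $v=\E\|X_0-\E X_0\|^2$ satisfies $v\le\lambda^2v+s^2$. Also, $\E[\psi(X_j)\mid X_0]$ is an $L\lambda^j$-Lipschitz function of $X_0$. Hence $|\mathrm{Cov}(\psi(X_0),\psi(X_j))|\le L^2\lambda^jv$. Summing the covariances proves the claim.

\subsection{Proof of Theorem \ref{t1}}\label{pB}
\textbf{Upper bound.} Step 1 takes a fraction at most $K\epsilon^{-2p-3}/T=K\epsilon$ of the time. By Lemma \ref{l3} and Chebyshev's inequality, all averages are within $\epsilon$ of $J$, except with probability $K\epsilon^{-p}/(N\epsilon^2)\le K\epsilon$. Outside this event, $|\hat J-J|\le(M+2)\epsilon$ on $\cU$, so $|\hat J-F|\le a$ by Lemma \ref{l1}. Lemma \ref{l2} then gives $\Gap_T\le\frac{2p}{p+1}\Delta+K\epsilon$.

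\textbf{Lower bound.} We may assume $\Delta<L^4$, since otherwise the bound is negative. We build $p+1$ plants that differ only in their sensors.

\emph{Dynamics.} The state is $(u,z)\in\R^p\times\R^N$, with
\[
u_{k+1}=\theta_k,\qquad z_{k+1}=\lambda z_k+\xi_k,
\]
where $\xi_k$ is uniform on $\{\pm se_1,\dots,\pm se_N\}$. At a frozen equilibrium, $u=\theta$ and $z$ lies in $\mathcal Z=\{\pm se_j/(1-\lambda):j\le N\}$.

Suppose that $\xi_{k-1},\dots,\xi_{k-m}$ lie on distinct axes. The vector $z_k$ is within $s\lambda^m/(1-\lambda)$ of $\sum_{j=0}^{m-1}\lambda^j\xi_{k-1-j}$. The squared distance of this sum from $\mathcal Z$ is
\[
s^2\Big[\frac{1-\lambda^{2m}}{1-\lambda^2}-\frac2{1-\lambda}+\frac1{(1-\lambda)^2}\Big]
\ \xrightarrow[m\to\infty]{}\ \frac{2\lambda^2s^2}{(1-\lambda)^2(1+\lambda)}=\frac{\Delta^2}{L^2}.
\]
Fix $0<D<\Delta/L$. For a large enough $m$, independent of $N$, the event
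\[
\mathcal E=\{\dist(z_k,\mathcal Z)\ge D\text{ for }k=1,\dots,T\}
\]
thus has probability at least $1-Tm^2/N$. It depends only on the noise.

\emph{Sensors.} Put
\[
b=\Delta^{1/4},\qquad a=D\sqrt{L^2-b^2},\qquad \varrho=\frac{2p}{p+1}\cdot\frac ab .
\]
Then $\varrho^2\le4\Delta^{3/2}\le R$. Let $v_0,\dots,v_p\in\R^p$ be the vertices of a regular simplex on the unit sphere, so that $\sum_iv_i=0$ and $\langle v_i,v_j\rangle=-1/p$ for $i\ne j$. Define
\[
\ell_i(u)=-b\langle v_i,u\rangle,\qquad \ell=\max_i\ell_i\ge0,\qquad H_i=\max\{\ell_i,\ell-2a\},\qquad H_*=\ell-a .
\]
These functions are convex and $b$-Lipschitz. At $\varrho v_i$ we have $\ell_i=-b\varrho$ and $\ell=b\varrho/p$, so $\ell-2a=\ell_i$ there. Consequently,
\begin{equation}\label{Hi}
|H_i-H_*|\le a,\qquad \sum_iH_i\ge\sum_i\ell_i=0,\qquad H_i(\varrho v_i)=-\frac{2p}{p+1}a .
\end{equation}
Let $\chi(z)=\max\{0,1-\dist(z,\mathcal Z)/D\}$. Plant $i$ has $\bar y=0$ and the sensor
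\[
g_i(u,z)=2a+\chi(z)H_i(u)+(1-\chi(z))H_*(u)\ \ge0 .
\]
This sensor is $b$-Lipschitz in $u$ and $(a/D)$-Lipschitz in $z$. It is therefore $L$-Lipschitz, since $b^2+a^2/D^2=L^2$. As $\chi=1$ on $\mathcal Z$, the frozen cost is $F_i(\theta)=2a+H_i(\theta)+\theta\tr Q\theta$, which is convex. By \eqref{Hi}, for every $\theta$,
\begin{equation}\label{avg}
\frac1{p+1}\sum_{i=0}^p\Big(F_i(\theta)-\min_\cU F_i\Big)\ge\frac{2p}{p+1}a-4\|Q\|\Delta^{3/2}.
\end{equation}

\emph{Indistinguishability.} Run the attack on all $p+1$ plants with the same noise and seed. On $\mathcal E$ we have $\chi(z_k)=0$ for $k\le T$. By induction, the outputs and the signals $\theta_1,\dots,\theta_T$ then coincide across the plants. Off $\mathcal E$, each term of the gap is nonnegative. Hence some plant has a gap of at least $\Pr(\mathcal E)$ times the right side of \eqref{avg}. Let $N\to\infty$ and then $D\uparrow\Delta/L$. In the limit,
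\[
a=\Delta\sqrt{1-\Delta^{1/2}/L^2}\ge\Delta-\Delta^{3/2}/L^2,
\]
which gives the stated bound.

\subsection{Proof of Theorem \ref{t2}}\label{pC}
The Lipschitz bounds are immediate, and $\E\|d\|^2=(1+\lambda^2)s^2/2\le s^2$. The output is
\[
y_{k+1}=\frac L{\sqrt2}\big(\theta^1_k+\lambda|b_k\pm b_{k-1}|\big).
\]
The substitution $b_k\mapsto(-1)^kb_k$ preserves the law of the noise and exchanges the two signs. So the attack signals have the same law under $P_+$ and $P_-$.

Let $Z$ be standard normal and put $\tau=\sqrt2\lambda s$. With frozen noise, $z^1$ equals $2\lambda b$ under $P_+$ and $0$ under $P_-$. Hence
\[
F_+(\theta)=\frac L{\sqrt2}\E\big|\theta^1+\tau|Z|\big|+\theta\tr Q\theta,\qquad
F_-(\theta)=\frac L{\sqrt2}|\theta^1|+\theta\tr Q\theta .
\]
Both are convex, and $\min_\cU F_-=0$. The triangle inequality gives $F_+(\theta)+F_-(\theta)\ge F_+(0)$ on all of $\R^p$. The two gaps therefore sum to at least $F_+(0)-\min_\cU F_+$.

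The density of $|Z|$ is at most $\sqrt{2/\pi}$, so
\[
\E|Z|-\E\big||Z|-\tfrac12\big|=\tfrac12-2\E\big(\tfrac12-|Z|\big)_+\ge\tfrac12-\tfrac14\sqrt{2/\pi}>0.3 .
\]
By \eqref{small}, the point $-\frac\tau2e_1$ is feasible, and
\[
F_+(0)-F_+\big(-\tfrac\tau2e_1\big)\ge0.3L\lambda s-\tfrac12\|Q\|\lambda^2s^2\ge L\lambda s/5 .
\]

\subsection{Proofs of Lemmas \ref{l4} and \ref{l5}}\label{pD}
Put $K_0=6L/(1-\lambda)^2$. Call a random variable or vector $Y$ \emph{controlled} if $\|Y\|\le\sum_lw_l\|d_l\|$ for deterministic weights $w_l\ge0$ with $\sum_lw_l\le K_0$. For $1\le\alpha<\infty$, Jensen's inequality gives $\E\exp((\|Y\|/(K_0s))^\alpha)\le2$. For $\alpha=\infty$, we have $\|Y\|\le K_0s$. It follows that
\begin{equation}\label{mom}
\E\|Y\|^4\le K,\qquad \E e^{8r\|Y\|}\le B .
\end{equation}
Here we used $xy\le x^\alpha+y^\beta$ for $1<\alpha<\infty$, and $8r=1/(K_0s)$ for $\alpha=1$. Powers of $1+r$ are absorbed into $B$.

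Without an attack, $x_j=\sum_{l\ge1}A^{l-1}d_{j-l}$. For $0\le z\le1/2$, summing the state recursion gives
\begin{equation}\label{disc}
Y_j(z):=\sum_{k\ge0}z^ky_{j+k}=C(I-zA)^{-1}\Big(x_j+\sum_{l\ge0}z^{l+1}d_{j+l}\Big).
\end{equation}

\emph{Lemma \ref{l4}.} Let $\kappa=\max\{\lambda,1/2\}$. In \eqref{disc}, the coefficient of $d_{j+l}$ has norm at most $K\kappa^{|l|}$ for all $l\in\mathbb Z$. The vector $Y_j(z)$ and the truncations used below are controlled.

We use $|e^x-e^y|\le|x-y|(e^x+e^y)$, the Cauchy--Schwarz inequality, and \eqref{mom}. Keeping only the terms with $|l|\le h$ changes $\exp\langle\tau,Y_j(z)\rangle$ by at most $B\kappa^h$ in $L^2$. Truncated variables at times more than $2h$ apart are independent. Hence the covariance of these exponentials at lag $j$ is at most $B\kappa^{j/2}$ in absolute value. Likewise, dropping the terms with $k>N$ in \eqref{disc} causes an $L^2$ error of at most $B2^{-N}$. Thus, at each point of the domain,
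\[
\E|\hat\Psi(\tau,z)-\Psi(\tau,z)|^2\le B/N .
\]

Next, $Y_j^*=\sum_{k\ge0}(2k+1)2^{-k}\|y_{j+k}\|$ is controlled. The gradients in $(\tau,z)$ of $\exp\langle\tau,Y_j(z)\rangle$ and of the $j$th summand of $\hat\Psi$ are bounded by $(1+r)Y_j^*e^{rY_j^*}$. So the Lipschitz constant of $\hat\Psi-\Psi$ has mean at most $B$. An $\eta$-net of the domain with at most $B\eta^{-q-1}$ points now gives
\[
\E\|\hat\Psi-\Psi\|_\infty\le B\eta+B\big(\eta^{-q-1}/N\big)^{1/2}.
\]
Take $\eta=N^{-1/(q+3)}$.

\emph{Lemma \ref{l5}.} We use the two-constants theorem \cite[Sec.~4.3]{ransford} in the following form. Let $h$ be analytic with $|h|\le1$ in an open disc, and let $|h|\le\epsilon\le1$ on a nondegenerate closed segment in the disc. Then $|h|\le\epsilon^c$ on any given compact subset of the disc. The exponent $c>0$ depends only on the three sets, and is unchanged when they are scaled together.

Fix $v$ and a real $t\in[-r,r]$, and put $\Lambda(t)=\E e^{t\langle v,S\rangle}$. On the disc $|z|<(1+1/\lambda)/2$, the row vector $\gamma(z)=v\tr C(I-zA)^{-1}$ is analytic, with norm at most $2L/(1-\lambda)$. Define
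\[
U(z)=\E\exp\big(t\gamma(z)x_0\big),\qquad V(z)=\E\exp\big(tz\gamma(z)Ax_0\big).
\]
Both $\gamma(z)x_0$ and $z\gamma(z)Ax_0$ are dominated by the controlled variable $2L\|x_0\|/(1-\lambda)$. So $U$ and $V$ are analytic and bounded by $B$ in this disc.

For $0\le z\le1/2$, let $\Pi(z)=\E\exp\big(t\gamma(z)\sum_{l\ge0}z^{l+1}d_l\big)$. By stationarity,
\[
\Psi(tzv,z)=\E\exp\Big(t\sum_{k\ge1}z^k\langle v,y_k\rangle\Big).
\]
Now use \eqref{disc}, the independence of $x_0$ and $(d_l)_{l\ge0}$, and the identity $\gamma(z)-v\tr C=z\gamma(z)A$. They give
\begin{equation}\label{fact}
\Psi(tv,z)=U(z)\Pi(z),\qquad\Psi(tzv,z)=V(z)\Pi(z).
\end{equation}
At $z=1$, the relation $x_0=Ax_{-1}+d_{-1}$ and stationarity give
\begin{equation}\label{atone}
U(1)=V(1)\Lambda(t).
\end{equation}
The exponents in $\Pi(z)$ and $V(1)$ are real and centered. By Jensen's inequality, $\Pi(z)\ge1$ and $V(1)\ge1$.

Mark the quantities of the second instance with primes, and set $W=UV'-U'V$. This function is analytic and bounded by $B$ in the disc. On $[0,1/2]$, \eqref{fact} yields
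\[
|W(z)|\le\big|\Psi(tv,z)\Psi'(tzv,z)-\Psi'(tv,z)\Psi(tzv,z)\big|\le B\epsilon .
\]
The disc contains $1$, so the two-constants theorem gives $|W(1)|\le B\epsilon^c$. By \eqref{atone}, $W(1)=V(1)V'(1)(\Lambda(t)-\Lambda'(t))$. Hence $|\Lambda-\Lambda'|\le B\epsilon^c$ on $[-r,r]$.

Finally, $S$ and $S'$ are controlled, so $\Lambda-\Lambda'$ is analytic and bounded by $B$ for complex $|t|<2r$. A second application of the theorem extends the estimate to $|t|\le r$. The new exponent is independent of $r$ by scaling.

\subsection{Proof of the upper bounds in Theorem \ref{t3}}\label{pE}
For $\alpha<1$, use Theorem \ref{t1}. Now let $\alpha\ge1$ and let $T$ be large. By Lemma \ref{l4} and Markov's inequality, $\|\hat\Psi-\Psi\|_\infty\le\delta$ with probability at least $1-B\delta$. On this event, Step 1 finds an instance, and its transform is within $3\delta$ of $\Psi$.

For $\alpha>1$ we have $B=KT^{Kc_1}$, while $\delta$ is a fixed negative power of $T$ up to rounding. Choose $c_1$ so small that $B\delta$ and the bound of Lemma \ref{l5} are both at most $T^{-c}$. For $\alpha=1$ this is automatic. Thus, with probability at least $1-T^{-c}$, for every unit vector $v$,
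\begin{equation}\label{hsmall}
h(t):=\E e^{t\langle v,S\rangle}-\E e^{t\langle v,S'\rangle}\quad\text{satisfies}\quad|h(t)|\le T^{-c}\ \text{ for complex }|t|\le r .
\end{equation}
We work on this event, with the fitted instance held fixed.

We claim that $|h(it)|\le\epsilon_T$ for real $|t|\le\omega_T$, where
\[
(\omega_T,\epsilon_T)=
\begin{cases}
(r,\ T^{-c}),&\alpha>1,\\
\big(c\log\log T,\ 4e^{-c\sqrt{\log T}}\big),&\alpha=1 .
\end{cases}
\]
For $\alpha>1$ this is \eqref{hsmall}. For $\alpha=1$, the function $h/4$ is analytic and bounded by $1$ in the strip $|\mathrm{Re}\,t|<8r$. Suppose $|h/4|\le\epsilon$ on a disc of radius $r$ centered on the imaginary axis. Hadamard's three-circles theorem, with radii $r,2r,4r$, gives $|h/4|\le\sqrt\epsilon$ on the concentric disc of radius $2r$. That disc contains the translates of the first one by $\pm ir$. By induction, $|h(it)|\le4T^{-c2^{-j}}$ for $|t|\le(j+1)r$. Taking $j=\lfloor\frac12\log_2\log T\rfloor$ proves the claim.

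Both $S$ and $S'$ are centered with bounded variance, so we also have $|h(it)|\le\min\{Kt^2,2\}$. From $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}\,dt$, we obtain for every $a\in\R$
\[
\Big|\E|a+\langle v,S\rangle|-\E|a+\langle v,S'\rangle|\Big|\le\frac2\pi\int_0^\infty\frac{|h(it)|}{t^2}\,dt\le K\sqrt{\epsilon_T}+\frac K{\omega_T}\le\frac K{\omega_T}.
\]
The norm of $y\in\R^q$ is a constant multiple of the spherical average of $|\langle v,y\rangle|$. Averaging over $v$ therefore gives
\[
\sup_\cU|\hat F-F|\le K/\omega_T+\sqrt R\,\|\hat G-G\| .
\]
The committed signal has a gap of at most twice this amount.

Lemma \ref{l3}, applied to each output coordinate, gives $\E\|\hat G-G\|\le K/\sqrt N$. Steps 1 and 2 last $(p+2)N$ steps. Adding their cost and that of the exceptional event yields $\Gap_T\le K/\omega_T+KT^{-c}$, which is the claimed rate.

\subsection{Proof of the lower bounds in Theorem \ref{t3}}\label{pF}
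Let $m=\lceil\log T\rceil$ if $\alpha\ge1$, and let $m=\infty$ if $\alpha<1$. With $1/\infty=0$, put
\[
a_j=e\,j^{-1/\alpha},\qquad\omega=\sum_{j=1}^ma_j\in[e,\infty),\qquad\Omega=9\omega,\qquad x_*=m^{1/\alpha}.
\]
It suffices to prove a lower bound of order $1/\omega$.

\textbf{A band-limited density.} With $\sinc x=(\sin x)/x$, define the even probability density
\[
w(x)=\frac1Z\sinc^2(\omega x)\prod_{j=1}^m\sinc^2(a_jx).
\]
Its characteristic function $\hat w$ is real and vanishes outside $[-4\omega,4\omega]$. For $m=\infty$ this follows from the finite products by dominated convergence.

Since $\sinc^2x\ge1-x^2/3$ and $\sum_ja_j^2\le\omega^2$, we have $Zw(x)\ge1/3$ for $|x|\le1/\omega$. Also $\int\sinc^2(\omega x)\,dx=\pi/\omega$. Therefore
\begin{equation}\label{conc}
\frac2{3\omega}\le Z\le\frac\pi\omega,\qquad\int w^2\ge\frac{2\omega}{9\pi^2},\qquad\int x^2w\le\frac3{2\omega}\int\sinc^2(ex)\,dx\le1 .
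\end{equation}
The $j$th factor of the product is at most $e^{-2}$ when $|x|\ge j^{1/\alpha}$. For $\alpha<\infty$, the product is thus at most $\exp(-2\min\{m,\lfloor|x|^\alpha\rfloor\})$. It follows that
\begin{equation}\label{tail}
\int_{|x|>x_*}w\le5e^{-2m},\qquad\int_{|x|\le x_*}e^{|x|^\alpha}w\le\frac{3\pi e}2<13,
\end{equation}
where the first bound also holds for $\alpha=\infty$.

\textbf{Two indistinguishable laws.} Let $(\xi,\eta)$ have the density
\[
w(\xi)w(\eta)\big(1\pm\sin\Omega(\xi+\eta)\big).
\]
This function is nonnegative, and its Fourier transform is
\begin{equation}\label{cf}
\phi_\pm(t,t')=\hat w(t)\hat w(t')\pm\frac1{2i}\big[\hat w(t+\Omega)\hat w(t'+\Omega)-\hat w(t-\Omega)\hat w(t'-\Omega)\big].
\end{equation}
The bracket vanishes if $|t|\le4\omega$ or $|t'|\le4\omega$. In particular, the total mass is one and both marginals equal $w$.

Let $(\xi_k,\eta_k)$ be i.i.d.\ copies. With $t_0=t_{T+1}=0$,
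\[
\E\exp\Big(i\sum_{k=1}^Tt_k(\xi_k+\eta_{k-1})\Big)=\prod_{k=0}^T\phi_\pm(t_k,t_{k+1}).
\]
If all $|t_k|\le4\omega$, this product equals $\prod_k\hat w(t_k)^2$. Otherwise, take the first $k$ with $|t_{k+1}|>4\omega$. The corresponding factor is $\hat w(t_k)\hat w(t_{k+1})=0$. In both cases the sign is irrelevant. So the process $(\xi_k+\eta_{k-1})_k$ has the same law for both signs.

\textbf{The plant.} Let $n=\max\{p,2\}$, $A=\lambda e_1e_2\tr$, $C=Le_1\tr$, and $\bar y=0$. Let $\Gamma$ consist of the first $p$ columns of $I_n$. Set
\[
d=\nu(\lambda\xi,\eta,0,\dots,0)\tr,\qquad\nu=\frac{5^{-1/\alpha}}4\min\Big\{s,\frac{\sqrt R}\lambda,\frac L{5\lambda\|Q\|}\Big\}.
\]
With the second coordinate of $\theta$ read as zero if $p=1$,
\[
y_{k+1}=L(\theta^1_k+\lambda\theta^2_{k-1})+L\lambda\nu(\xi_k+\eta_{k-1}).
\]
The attack signals thus have the same law for both signs. The frozen response, in contrast, is $S=L\lambda\nu(\xi+\eta)$. With $H_\pm(t)=\E_\pm|t+\xi+\eta|$, the costs are
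\[
F_\pm(\theta)=L\lambda\nu\,H_\pm\big(G\theta/(L\lambda\nu)\big)+\theta\tr Q\theta,\qquad Ge_1=L .
\]

\textbf{Separation of the costs.} Let $\varpi=w*w$. The sum $\xi+\eta$ has density $\varpi(x)(1\pm\sin\Omega x)$. Hence $H_-(t)=H_+(-t)$. By convexity, $F_+(\theta)+F_-(\theta)\ge2F_+(0)$ for all $\theta$.

We have $\varpi(x)=\frac1{2\pi}\int_{-4\omega}^{4\omega}\hat w(t)^2\cos(tx)\,dt$, so $\varpi\le\varpi(0)=\int w^2$. The second derivative of $H_+$ is twice the density of $\xi+\eta$, and is thus at most $4\varpi(0)$. The first derivative at zero is
\[
2\int_0^\infty\varpi(x)\sin(\Omega x)\,dx=\frac1\pi\int_{-4\omega}^{4\omega}\hat w(t)^2\frac\Omega{\Omega^2-t^2}\,dt\ge\frac{2\varpi(0)}\Omega .
\]
The equality follows by inserting $e^{-\epsilon x}$, applying Fubini's theorem, and letting $\epsilon\downarrow0$.

Put $t_*=1/(2\Omega)\le1/48$. Taylor's theorem and \eqref{conc} give
\[
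H_+(0)-H_+(-t_*)\ge\frac{\varpi(0)}\Omega t_*\ge\frac{2t_*}{81\pi^2}\ge\frac{t_*}{400}.
\]
By the choice of $\nu$, the points $\mp\lambda\nu t_*e_1$ are feasible, and their energy cost is at most $L\lambda\nu t_*/800$. Evaluating $F_\pm$ there gives $\min_\cU F_\pm\le F_+(0)-L\lambda\nu t_*/800$. Hence, for every attack, the two gaps sum to at least
\begin{equation}\label{sep}
\frac{L\lambda\nu}{7200\,\omega}.
\end{equation}

\textbf{Enforcing the tail condition.} Replace $\xi$ by $\tilde\xi=\xi\mathbf 1\{|\xi|\le x_*\}$, and $\eta$ by the analogous $\tilde\eta$. The new noise $\tilde d$ is centered because $w$ is even. By \eqref{conc}, $\E\|\tilde d\|^2\le2\nu^2\le s^2$. Moreover, $\|\tilde d\|\le\sqrt2\nu\max\{|\tilde\xi|,|\tilde\eta|\}$.

For $\alpha=\infty$, this gives $\|\tilde d\|\le s$. For $\alpha<\infty$, \eqref{tail} gives
\[
\E\exp\big((\|\tilde d\|/(\sqrt2\nu))^\alpha\big)\le2(13+1)<2^5 .
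\]
Since $(\sqrt2\nu/s)^\alpha\le1/5$, Jensen's inequality yields Assumption \ref{a4}. Both truncated instances therefore lie in $\mathcal L_\alpha$.

If $\alpha<1$, then $x_*=\infty$ and nothing is truncated. The two instances and $\omega$ do not depend on $T$, so \eqref{sep} is a positive floor. Under \eqref{small} we have $\nu=5^{-1/\alpha}s/4$, and \eqref{sep} equals $c_\alpha L\lambda s$.

If $\alpha\ge1$, then \eqref{conc}, \eqref{tail}, and the Cauchy--Schwarz inequality show that truncation changes $F_\pm$ by at most $Ke^{-m}\le K/T$, uniformly in $\theta$. The outputs $y_1,\dots,y_T$ involve $2T$ scalar noise variables. The truncated and untruncated runs thus agree except with probability at most $10Te^{-2m}\le10/T$. Since the gap at each step is at most $2\sqrt RM$, the truncated gaps sum to at least \eqref{sep} minus $K/T$. Finally, $\omega=\Theta(\log\log T)$ for $\alpha=1$ and $\omega=\Theta((\log T)^{1-1/\alpha})$ for $\alpha>1$. This completes the proof.

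\end{document}
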